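# Noisy Labels Are Nearly Equivalent to Missing Labels for Oracle Inequalities under Tsybakov's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $t(x)=|\mathbb E[Y\mid X=x]|$ be the margin of a binary classification problem. We compare learning from noisy labels with an erasure experiment, in which the learner knows $t$ and sees the exact Bayes label of $x$ with probability $t(x)^2$. Assume Tsybakov's noise condition, with constant at least 2. We prove that for every model, meaning any set of pairs of a feature distribution and a classifier, the two experiments admit the same oracle inequalities. The equivalence holds up to constants, a factor $\log^6 n$ in the sample size, and an additive parametric term. Within the same limits, a rule given only an upper bound on the noise exponent matches every rule that knows $t$. When the feature distribution is known, the optimal remainder is given by an entropy formula. The oracle formulation matters: if the Bayes classifier must lie exactly in the model, the equivalence can fail by a polynomial factor for every noise exponent $\kappa>1$. The rules we construct are not computationally efficient.

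## 1 Introduction

In their study of adaptive decision trees, Scott and Nowak [1] pointed out that Tsybakov's rate $n^{-\kappa/(2\kappa+\rho-1)}$, for noise exponent $\kappa>1$ and entropy exponent $\rho$, is not the minimax rate when $\rho>1$. In that regime the noise condition brings no improvement. Their observation raises a general question: for an arbitrary model, what is the noise condition worth?

We answer this question for oracle inequalities. These bound the excess risk of a rule by a constant times the excess risk of any classifier in the model, plus a remainder. The optimal remainder has three properties.

**Noise Is Erasure:** A noisy label with margin $t$ is worth as much as an exact Bayes label that is revealed with probability $t^2$ (Theorems 1–3). No entropy, density or smoothness assumption is needed, and the feature distribution may be unknown.

**Pointwise Noise Adaptivity:** One rule, given only an upper bound on $\kappa$, does as well as any rule that is told the margin at every point (Theorem 3).

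**A Formula for the Rate:** For a known feature distribution, the remainder is determined by the packing numbers of the sets of nearly optimal classifiers (Theorem 4). It can be polynomially smaller than Tsybakov's rate for the same entropy exponent (Proposition 1).

Each property holds up to constants, logarithmic factors in the sample size, and an additive term of the parametric order $n^{-\kappa/(2\kappa-1)}$. Each assumes that the constant in Tsybakov's condition is at least 2.

Our upper bounds apply in particular when the Bayes classifier belongs to the model. We do not characterize the minimax rate under that restriction, and Theorem 5 shows that the erasure experiment does not characterize it either.

### 1.1 Notation

Features lie in a standard Borel space $\mathcal X$, and labels are $\pm1$. We write a distribution as $P=(\mu,f^*,t)$, where $\mu$ is the law of $X$, $f^*$ is a Bayes classifier, and $\mathbb E[Y\mid X=x]=t(x)f^*(x)$ with $t:\mathcal X\to[0,1]$. For a weight $w:\mathcal X\to[0,1]$, put
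$$d_w(g,g')=\int w\,\mathbb I_{\{g\ne g'\}}\,d\mu,\qquad d=d_1 .$$
The probability of error is $R$, and the excess risk is $\mathcal E_P(g)=R(g)-R(f^*)=d_t(g,f^*)$. Empirical versions are denoted $\hat R$ and $\hat d$.

For $\kappa\ge1$ and $0\le\theta\le2^{-\kappa}$, Tsybakov's condition on $t$ is

**T($\kappa,\theta$)** $\quad\int_A t\,d\mu\ge\theta\,\mu(A)^\kappa$ for all measurable $A$.

This is condition (5) of [1] with $c_2=\theta^{-1/\kappa}\ge2$. We use this range of $\theta$ throughout. The condition is preserved when functions are increased or averaged, and the constant function $1/2$ satisfies it. It gives $d(g,g')\le U(d_t(g,g'))$, where $U(\delta)=\min\{1,(\delta/\theta)^{1/\kappa}\}$, and $U\equiv1$ if $\theta=0$. The parametric rate is
$$\varepsilon_n=\min\{n^{-1/2},(\theta n^\kappa)^{-1/(2\kappa-1)}\}\ge 1/n .$$
For $\delta>0$, we have $\delta\ge\varepsilon_n$ if and only if $U(\delta)\le n\delta^2$.

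We take $n\ge3$ and $L=\lceil\log_2n\rceil$. The letter $C$ denotes an absolute constant that may change from line to line. Rules may be randomized. Their predictions are assumed jointly measurable in the test point, the data, the seed, and any parameter on which a supplied function depends measurably.

Two standard inequalities will be used. By Bernstein's inequality, for fixed $g,g'$ and $N$ iid examples, with probability at least $1-2e^{-x}$,
$$|(\hat R-R)(g)-(\hat R-R)(g')|\le\sqrt{2d(g,g')x/N}+2x/N. \tag{1}$$
If $\xi_1,\dots,\xi_N\in[0,1]$ are adapted with conditional means $m_i$, then each of
$$\sum\xi_i\le2\sum m_i+x,\qquad \sum m_i\le2\sum\xi_i+2x \tag{2}$$
holds with probability at least $1-e^{-x}$. Indeed, $\exp\sum(\xi_i-2m_i)$ and $\exp\sum(m_i/2-\xi_i)$ have mean at most one.

### 1.2 Rates of Convergence under Label Noise

Mammen and Tsybakov [2, 3] found minimax rates for smooth decision boundaries. Massart and Nédélec [4] and Koltchinskii [5] proved general upper bounds by localization. Matching lower bounds usually concern particular classes, or the worst case for a given complexity. Zhivotovskiy and Hanneke [6] relate local entropy to minimax rates for certain VC classes under bounded noise. Hanneke, Wang and Xu [7] recently obtained the optimal distribution-free rate for VC classes under Tsybakov's condition.

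Restrictions on the feature distribution, such as the manifold assumptions of [1], lead to a different problem. For one known distribution, metric entropy characterizes learnability [8]. For a family of distributions it does not [9]. The closest result at our level of generality is due to Hopkins, Kane, Lovett and Mahajan [10]. They convert a noiseless learner that uses $m$ examples into an agnostic learner that uses $O(m/\epsilon^2)$ examples for excess risk $\epsilon$. This establishes learnability but does not determine rates. We know of no earlier two-sided result under Tsybakov's condition for arbitrary models.

Several of our ingredients are borrowed. Running a noiseless learner on many labelings comes from [10], and describing a labeling by the mistakes of a predictor comes from [11]. Locating noisy regions through the disagreements of good classifiers is central to [7]. We do this with multiplicative weights [12]. Theorem 2 is a constructive form of the known "less noisy" comparison between erasure and symmetric channels [13, 14]. The main new step is the opposite comparison, Theorem 1, for a margin that is unknown and varies from point to point.

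## 2 Trees of Simulated Classifiers

Let $X_1,\dots,X_n$ be iid from $\mu$. We distinguish three kinds of rule.

- A **noisy** rule sees the usual examples $(X_i,Y_i)$.
- An **informed** rule sees these examples and the function $t$.
- An **erasure** rule sees $t$ and the pairs $(X_i,Z_i)$. Independently for each $i$, $Z_i=f^*(X_i)$ with probability $t(X_i)^2$, and $Z_i=0$ otherwise.

For $K\ge1$, the remainder of a rule $\mathcal A$ at a pair $(\mu,h)$ is
$$\operatorname{rem}_K(\mathcal A;\mu,h,\kappa,\theta)=\sup_P\big[\mathbb E\,\mathcal E_P(\mathcal A)-K\mathcal E_P(h)\big]\in[0,1].$$
The supremum is over all $P=(\mu,f^*,t)$ satisfying T($\kappa,\theta$), with $f^*$ arbitrary.

We now convert an erasure rule $\mathcal A$ on $n$ points into a noisy rule $\mathcal A^\sharp$. Two obstacles stand in the way. First, $\mathcal A$ needs the function $t$, which cannot be estimated without further assumptions. Second, guessing all the labels that $\mathcal A$ would see produces too many candidates to compare in the regions where $t$ is small.

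To overcome both, we maintain a classifier $f$ and a substitute margin $w$. Call $(f,w)$ a *$\Delta$-hint* for $h$ if $w$ satisfies the noise condition and $d_w(f,h)\le\Delta$. The function $w$ need not be close to $t$. Labels are guessed only where $w$ is small, and are copied from $f$ elsewhere.

Fix an upper bound $\kappa_0\ge1$ on the noise exponent, and put
$$B=4(K+2),\qquad \Lambda=250(\kappa_0+L),\qquad N=\lceil C_0B^2\Lambda^2L^3n\rceil,$$
where $C_0$ is a large absolute constant. A *grid pair* $(\kappa',\theta')$ has $\kappa'=1+i/L\le\kappa_0$ and $\theta'=2^{-\kappa'-l}$, for integers $i\ge0$ and $0\le l\le L$. Write $U'$ and $\varepsilon_n'$ for the corresponding $U$ and $\varepsilon_n$.

For each grid pair, run stages $\Delta=1,2^{-1},\dots,2^{-L}$, starting from $f\equiv1$ and $w\equiv1$. A stage sets $\delta=\Delta/\Lambda$ and replaces $(f,w)$ by $(f_+,w_+)$ in three steps.

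**Grow.** Let $J$ be the least positive integer with $2^J\Delta\ge U'(\Delta)$, so that $J\le L$. Put
$$s_j=2^{j-J},\qquad W_j=\{w\le s_j\},\qquad t_j=\max(w,s_j),\qquad k_j=8Bns_j\Delta .$$
Build a tree of classifiers with root $f$ at level 0. For each level $j=1,\dots,J$, draw $3L$ independent *trials*. A trial consists of a seed for $\mathcal A$ and $n$ fresh features, each marked independently with probability $t_j(X)^2$.

A node $g'$ at level $j-1$ has one child for each trial and each set of at most $k_j$ marked points of that trial in $W_j$. The child is the output of $\mathcal A$, given the function $t_j$ and the following labels:

- unmarked points receive 0;
- marked points outside $W_j$ are labeled by $f$;
- marked points in $W_j$ are labeled by $g'$, with the sign reversed on the chosen set.

**Prune.** Draw $N$ fresh noisy examples. Delete every level-$j$ node whose empirical distance $\hat d$ from its parent exceeds $7B\Delta/s_j$, together with its descendants. Let $G$ be the set of surviving nodes at level $J$. If $G$ is empty, return $(f,w)$ unchanged. Otherwise let $f_+$ minimize $\hat R$ over $G$, and put
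$$V=\{g\in G:\hat R(g)\le\hat R(f_+)+2\delta\}.$$

**Reweight.** Put $D=5\delta$. For $\pi:\mathcal X\to[0,1]$, define
$$q=\Big(\frac{\theta'\pi}{4D}\Big)^{1/\kappa'},\qquad w[\pi]=\kappa'\theta'\max(1,q)^{1-\kappa'}\in[0,1]. \tag{3}$$
Give each $g\in V$ weight one, and process $N$ fresh features $X_1,\dots,X_N$. At time $i$, let $\pi_i(x)$ be the weighted fraction of $g\in V$ with $g(x)\ne f_+(x)$, and let $w_i=w[\pi_i]$. Multiply the weight of $g$ by $1+w_i(X_i)$ if $g(X_i)\ne f_+(X_i)$. At the end, set $w_+=N^{-1}\sum_iw_i$.

The output of $\mathcal A^\sharp$ is the empirical risk minimizer, on $N$ further examples, among the classifiers returned by all stages and all grid pairs. Different grid pairs share the same data, so the total sample size is at most $CK^2\kappa_0^2\,n\log^6n$.

## 3 Error Bounds for the Simulation

Our first main result is an oracle inequality for $\mathcal A^\sharp$.

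**Theorem 1.** *Let $\mathcal A$ be any erasure rule on $n$ points. For every $\kappa\le\kappa_0$, every $\theta\le2^{-\kappa}$, every $P=(\mu,f^*,t)$ satisfying* T($\kappa,\theta$)*, and every classifier $h$,*
$$\mathbb E\,\mathcal E_P(\mathcal A^\sharp)\le\tfrac32\,\mathcal E_P(h)+6\operatorname{rem}_K(\mathcal A;\mu,h,\kappa,\theta)+C\varepsilon_n .$$

No model appears in this statement. The bound depends on the remainder of $\mathcal A$ at the particular pair $(\mu,h)$. Thus, if that remainder improves when $\mu$ lies on a manifold or when $h$ ignores some features, the bound for $\mathcal A^\sharp$ improves in the same way.

The proof uses four lemmas. Fix $P,h,\kappa,\theta$ as in the theorem.

**Lemma 1.** *There is a grid pair $(\kappa',\theta')$, depending only on $\kappa,\theta,n$, such that:*

*(a)* T($\kappa',\theta'$) *implies* T($\kappa,\theta$)*, and $\varepsilon_n'\le\varepsilon_n$;*

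*(b) if $z\ge1/n$ and $\int_At\,d\mu\le z$, then $\theta'\mu(A)^{\kappa'}\le4z$.*

*Proof.* Take the largest grid value $\kappa'\le\kappa$, and then the smallest grid value $\theta'\ge\theta$. The latter exists because $\theta\le2^{-\kappa'}$. For $u\in[0,1]$ we have $\theta'u^{\kappa'}\ge\theta u^\kappa$. Hence $U'\le U$, and (a) follows.

Part (b) is immediate if $\theta'\le1/n$ or $\mu(A)\le1/n$. Otherwise $\theta'\le2\theta$ and $\mu(A)^{\kappa'-\kappa}\le n^{1/L}\le2$. Then $\theta'\mu(A)^{\kappa'}\le4\theta\mu(A)^\kappa\le4z$. ∎

We analyze the stages for this grid pair, so hints are required to satisfy T($\kappa',\theta'$). The next lemma shows that a valid substitute margin can be learned without knowing $t$ or $\mu$.

**Lemma 2.** *Suppose that $D\ge1/n$ and $d_t(g,f_+)\le D$ for all $g\in V$. Then $w_+$ satisfies* T($\kappa',\theta'$)*. Moreover, with probability at least $1-2n^{-3}$,*
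$$d_{w_+}(g,f_+)\le24(\kappa_0+L)D+\frac{8\ln|V|+15L}{N}\qquad\text{for all }g\in V .$$

*Proof.* Each $\pi=\pi_i$ is a convex combination of the functions $\mathbb I_{\{g\ne f_+\}}$, so $\int t\pi\,d\mu\le D$. Let $q$ be as in (3), and let $z>0$. The set $\{q\ge z\}$ equals $\{\pi\ge p\}$ with $p=4Dz^{\kappa'}/\theta'$. If it is nonempty, then $p\le1$, and the integral of $t$ over it is at most $D/p$. Since $D/p\ge 1/n$, Lemma 1(b) gives
$$\mu(q\ge z)\le1/z. \tag{4}$$

Put $v=1/\max(1,q)$. By (4), $\mu(v\le u)\le u$ for $0<u<1$. Thus $\mu(A\cap\{v>u\})\ge\mu(A)-u$ for every $A$. Integrating over level sets gives
$$\int_Aw[\pi]\,d\mu=\kappa'\theta'\int_Av^{\kappa'-1}d\mu\ge\kappa'\theta'\int_0^{\mu(A)}u^{\kappa'-1}du=\theta'\mu(A)^{\kappa'}.$$
Every $w_i$ therefore satisfies T($\kappa',\theta'$), and so does their average.

Next, $\pi w[\pi]\le4\kappa'Dq$ and $q\le n^{1/\kappa'}$. By (4), $\int q\,d\mu\le1+(\ln n)/\kappa'$. Hence
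$$\int\pi_iw_i\,d\mu\le4(\kappa_0+L)D. \tag{5}$$

Let $\xi_i(g)=w_i(X_i)\mathbb I_{\{g(X_i)\ne f_+(X_i)\}}$. At time $i$, the weight of $g$ is multiplied by $1+\xi_i(g)\ge2^{\xi_i(g)}$, and the total weight is multiplied by $1+\pi_i(X_i)w_i(X_i)$. Consequently
$$(\ln2)\sum_i\xi_i(g)\le\ln|V|+\sum_i\pi_i(X_i)w_i(X_i).$$
The conditional means of the $\xi_i(g)$ sum to $Nd_{w_+}(g,f_+)$. Apply (2) to both sums with $x=\ln|V|+3L$, use (5), and take a union bound over $V$. With probability at least $1-2n^{-3}$,
$$Nd_{w_+}(g,f_+)\le3\big[\ln|V|+8N(\kappa_0+L)D+x\big]+2x$$
for all $g\in V$. This is the stated bound. ∎

Write $a=\mathcal E_P(h)$, $r=\operatorname{rem}_K(\mathcal A;\mu,h,\kappa',\theta')$ and $b=a+4r+\varepsilon_n'$.

**Lemma 3.** *Suppose that a stage begins with a $\Delta$-hint, where $\max(r,\varepsilon_n')\le\Delta\le1$. Conditionally on the earlier stages, with probability at least $1-7Ln^{-3}$:*

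*(i) $\mathcal E_P(f_+)\le a+4r+\delta/8$;*

*(ii) if $\delta\ge b$, then $(f_+,w_+)$ is a $(\Delta/2)$-hint.*

*Proof.* **The size of the tree.** Since $U'(\Delta)\ge\Delta$, the choice of $J$ gives
$$U'(\Delta)\le\Delta/s_0\le2U'(\Delta)\le2n\Delta^2.$$
So $ns_j\Delta\ge1$ for $j\ge1$. A node at level $j-1$ has at most $3L(n+1)^{k_j}\le e^{2Lk_j}$ children. The $k_j$ double from level to level, so the number $M_j$ of nodes at level $j$ satisfies
$$x_j:=\ln M_j+3L\le7Lk_j=56BLns_j\Delta. \tag{6}$$

**A good path.** We construct a path $g_0=f,g_1,\dots,g_J$ such that
$$d(g_j,h)\le B\Delta/s_j\quad\text{for all }j,\qquad d(g_J,h)\le4r. \tag{7}$$
The root qualifies because $d(f,h)\le U'(d_w(f,h))\le\Delta/s_0$.

Let $f_j$ equal $h$ on $W_j$ and $f$ elsewhere, and consider the artificial distribution $P_j=(\mu,f_j,t_j)$. It satisfies T($\kappa',\theta'$) because $t_j\ge w$. Also $\mathcal E_{P_j}(h)\le d_w(f,h)\le\Delta$. If the marked points of a level-$j$ trial are labeled by $f_j$, the trial is exactly an erasure sample from $P_j$. The resulting output $g$ therefore satisfies
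$$s_j\,\mathbb E\,d(g,h)\le\mathbb E\,\mathcal E_{P_j}(g)+\mathcal E_{P_j}(h)\le(K+1)\Delta+r\le B\Delta/4 .$$
At the last level $P_J=(\mu,h,1)$, so there $\mathbb E\,d(g,h)\le r$. Note that $4r\le B\Delta$. By Markov's inequality, $g$ meets the requirement (7) for level $j$ with probability at least $3/4$.

Suppose $g_{j-1}$ has been found. It is independent of the level-$j$ trials. The expected number of marked points in $W_j$ at which $g_{j-1}\ne h$ is at most
$$ns_j^2\cdot 2B\Delta/s_j=k_j/4.$$
So $g$ is a child of $g_{j-1}$ with probability at least $3/4$. Each trial thus extends the path with probability at least $1/2$. With $3L$ trials per level, the whole path exists except with probability $Ln^{-3}$.

**Uniform deviations.** Condition on the tree. Apply (1) and (2), with $x=x_j$, to every edge entering level $j$. Except with probability $4Ln^{-3}$, all edges satisfy (1) together with
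$$\hat d\le2d+x_j/N,\qquad d\le2\hat d+2x_j/N .$$
By (6), $x_j/N\le\Delta$. The edges of the good path have $d\le3B\Delta/s_j$, so they survive pruning. Every surviving edge has $d\le16B\Delta/s_j$.

When this bound and (6) are inserted into (1), the factors $s_j$ cancel under the square root. Across a surviving edge, $\hat R-R$ therefore changes by at most
$$CB\Delta\sqrt{Ln/N}\le\delta/(16L),$$
provided $C_0$ is large. Summing along two paths from the root gives
$$|(\hat R-R)(g)-(\hat R-R)(g')|\le\delta/8\qquad\text{for all }g,g'\in G. \tag{8}$$
Since $g_J\in G$ and $\mathcal E_P(g_J)\le a+4r$, part (i) follows.

**The new hint.** Suppose $\delta\ge b$. By (8), $\hat R(g_J)-\hat R(f_+)\le\mathcal E_P(g_J)+\delta/8\le2\delta$, so $g_J\in V$. For every $g\in V$,
$$d_t(g,f_+)\le\mathcal E_P(g)+\mathcal E_P(f_+)\le2\mathcal E_P(f_+)+2\delta+\delta/8\le5\delta=D .$$
Also $D\ge1/n$, so Lemma 2 applies. Its last term is at most $8x_J/N\le\delta$. Except with probability $2n^{-3}$,
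$$d_{w_+}(f_+,h)\le d_{w_+}(f_+,g_J)+4r\le120(\kappa_0+L)\delta+2\delta\le\Delta/2 .$$
This proves (ii). ∎

**Lemma 4.** *Let $\hat g$ minimize the empirical risk among $m$ fixed classifiers $g_i$, using at least $Cn(\ln m+L)$ examples, where $C$ is sufficiently large. With probability at least $1-2n^{-3}$,*
$$\mathcal E_P(\hat g)\le\max\{\varepsilon_n,\tfrac43\min_i\mathcal E_P(g_i)\}.$$

*Proof.* Let $g^\circ$ be the best of the classifiers, and apply (1) to all pairs $(g_i,g^\circ)$ with $x=\ln m+3L$. Suppose $z=\mathcal E_P(\hat g)\ge\varepsilon_n$. Then $d(\hat g,g^\circ)\le2U(z)\le2nz^2$ and $1/n\le z$. The right side of (1) is at most $z/4$, so $z\le\mathcal E_P(g^\circ)+z/4$. ∎

*Proof of Theorem 1.* The initial pair is a 1-hint. Consider the first stage with $\delta<b$, which exists because $b\ge1/n$. This stage and all earlier ones have $\Delta\ge\max(r,\varepsilon_n')$: either $\Delta=1$, or the preceding stage had $\delta\ge b$ and so $\Delta\ge\Lambda b/2$.

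Except with probability $CL^2n^{-3}$, Lemma 3(ii) supplies a valid hint to each of these stages. Lemma 3(i) then shows that the last of them returns a classifier with excess risk at most $9b/8$. Lemma 4 applies to the final selection, since there are at most $\kappa_0L(L+1)^2$ candidates. All failure events together contribute at most $C/n$ to the expectation. We obtain
$$\mathbb E\,\mathcal E_P(\mathcal A^\sharp)\le\tfrac32\,\mathcal E_P(h)+6\operatorname{rem}_K(\mathcal A;\mu,h,\kappa',\theta')+C\varepsilon_n. \tag{9}$$
By Lemma 1(a), replacing $(\kappa',\theta')$ by $(\kappa,\theta)$ can only increase the remainder. ∎

## 4 Rates of Convergence

A *model* $\mathcal M$ is any nonempty set of pairs $(\mu,h)$. This allows joint restrictions on the features and the decision boundary, such as a box-counting condition relative to an unknown manifold. Define the minimax remainder
$$\Psi_K^{\rm noisy}(n)=\inf_{\mathcal A}\ \sup_{(\mu,h)\in\mathcal M}\operatorname{rem}_K(\mathcal A;\mu,h,\kappa,\theta),$$
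where the infimum is over noisy rules on $n$ examples. Define $\Psi_K^{\rm informed}$ and $\Psi_K^{\rm erasure}$ in the same way. These quantities depend on $\mathcal M$, $\kappa$ and $\theta$, all of which the rules may use.

Lower bounds come from the following converse to Theorem 1. It needs no noise condition.

**Theorem 2.** *For every informed rule $\mathcal B$ on $n$ examples, there is an erasure rule $\mathcal B^\flat$ on $n$ points such that $\mathbb E\,\mathcal E_P(\mathcal B^\flat)\le4\,\mathbb E\,\mathcal E_P(\mathcal B)$ for every $P$.*

*Proof.* Fix $t$, the features $X_1,\dots,X_n$ and a test point $x$. For $y\in\{\pm1\}^n$, let $F(y)\in[-1,1]$ be the mean prediction of $\mathcal B$ at $x$ when the labels are $y$. Extend $F$ to a multilinear polynomial on $\mathbb R^n$.

Put $z_i=Z_i/t(X_i)$ if $t(X_i)>0$, and let $z_i$ be an independent fair sign otherwise. The rule $\mathcal B^\flat$ predicts the sign of $F(z)$, with ties resolved as $+1$.

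Both $z$ and $Y$ have independent coordinates, with means $t(X_i)f^*(X_i)$ and second moments equal to one. The polynomial $(F-f^*(x))^2$ has degree at most two in each coordinate, so it has the same expectation at $z$ and at $Y$. Hence
$$\mathbb P(\mathcal B^\flat(x)\ne f^*(x))\le\mathbb E(F(z)-f^*(x))^2=\mathbb E(F(Y)-f^*(x))^2\le4\,\mathbb P(\mathcal B(x)\ne f^*(x)).$$
Multiply by $t(x)$, and integrate over $x$ and the features. ∎

## 5 Optimal Rates for Arbitrary Models

### 5.1 Adapting to the Whole Noise Function

Together, the two reductions give the equivalence.

**Theorem 3.** *For every model, every $\kappa\ge1$ and every $\theta\le2^{-\kappa}$,*
$$\tfrac14\Psi_8^{\rm erasure}(n)\le\Psi_2^{\rm informed}(n)\le\Psi_2^{\rm noisy}(n). \tag{10}$$
*Conversely, if $K\ge1$, $\kappa\le\kappa_0$ and $n'\ge CK^2\kappa_0^2\,n\log^6n$, then*
$$\Psi_2^{\rm noisy}(n')\le8\,\Psi_K^{\rm erasure}(n)+C\varepsilon_n. \tag{11}$$
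*A single noisy rule, depending only on $\mathcal M,n,K,\kappa_0$, attains the bound (11) simultaneously for all $\kappa\le\kappa_0$ and $\theta\le2^{-\kappa}$.*

*Proof.* The first inequality in (10) follows from Theorem 2. The second holds because an informed rule may ignore $t$.

For each grid pair, choose an erasure rule whose worst remainder over $\mathcal M$ is within $1/n$ of the optimum for that pair. Convert all these rules as in Section 2, using the same data, and select among their outputs by Lemma 4 on fresh data.

Given $(\kappa,\theta)$, apply (9) to the rule chosen for the grid pair of Lemma 1. By Lemma 1(a), its remainder at that pair is at most $\Psi_K^{\rm erasure}(n)+1/n$. The selection multiplies the bound by $4/3$ and adds $C\varepsilon_n$. ∎

With $K=8$, the adaptive rule has remainder at most $32\Psi_2^{\rm informed}(n)+C\varepsilon_n$. Above the parametric rate, knowing the margin at every point therefore saves at most constants and a factor $\log^6n$ in sample size. For fixed $\theta>0$, if any one of the three remainders in (10) is $n^{-\alpha+o(1)}$ with $\alpha<\kappa/(2\kappa-1)$, then all three are.

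### 5.2 When the Feature Distribution Is Known

Let $\mathcal M=\{\mu\}\times H$. Call a set *$u$-separated* if its pairwise distances $d$ exceed $u$. Let $M(F,u)$ be the supremum of the sizes of $u$-separated subsets of $F$, with $M(\emptyset,u)=1$. Define
$$H_P(\delta)=\{h\in H:\mathcal E_P(h)\le\delta\},\qquad \Gamma(\delta)=\sup_P\ \sup_{u\ge\delta}\ \frac{u}{\delta^2}\ln M(H_P(\delta),u).$$
Here $P$ ranges over distributions with marginal $\mu$ that satisfy T($\kappa,\theta$). Put $\delta_n=\sup\{\delta>0:\Gamma(\delta)>n\}$, with $\sup\emptyset=0$.

**Theorem 4.** *For every $\mu$, $H$, $\kappa\ge1$ and $\theta\le2^{-\kappa}$,*
$$\Psi_2^{\rm informed}(n)\ge\tfrac1{16}\delta_{Cn},\qquad \Psi_2^{\rm noisy}(\lceil Cn\log^3n\rceil)\le4\delta_n+C\varepsilon_n .$$

The upper bound is a localization argument of the kind developed in [5]. The lower bound shows that it is nearly sharp for every class. Both use the following elementary fact, familiar from [15]. If every ball of radius $2v$ contains at most $m$ points of any $v$-separated subset of $F$, then
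$$M(F,v)\le m\,M(F,2v). \tag{12}$$

*Proof of the lower bound.* Suppose $\Gamma(\delta)>C_1n$, where $C_1$ is a large absolute constant. There are $P=(\mu,f^*,t)$, $u\ge\delta$ and a finite $u$-separated set $F\subset H_P(\delta)$ with $u\ln|F|>C_1n\delta^2$.

Let $m_j$ be the largest size of a $2^ju$-separated subset of $F$ inside a ball of radius $2^{j+1}u$. By (12), $\ln|F|\le\sum_{j\ge0}\ln m_j$, so some $j$ has $\ln m_j\ge2^{-j-1}\ln|F|$. With $v=2^ju$ and $m=m_j\ge2$, we obtain $h_1,\dots,h_m\in H_P(\delta)$ such that
$$v<d(h_i,h_k)\le4v\quad(i\ne k),\qquad v\ln m>C_1n\delta^2/2 .$$

We use two standard facts (see [16]). Sign variables with means $s$ and $-s$, where $0\le s\le1/2$, have Kullback–Leibler divergence at most $3s^2$. Also, if $m\ge2$ laws have pairwise divergences at most $(\ln m)/16$, then every test errs with probability at least $1/4$ under one of them. This follows from Pinsker's inequality for $m=2$ and from Fano's inequality for $m\ge3$.

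Suppose first that $v\ge96\delta$. Put $s=48\delta/v$ and $W=\{t\le s\}$. Let $P_i$ have marginal $\mu$, margin $\max(t,s)$, and Bayes classifier equal to $h_i$ on $W$ and to $f^*$ elsewhere. These distributions satisfy the noise condition, share one margin function, and have $\mathcal E_{P_i}(h_i)\le\delta$.

Outside $W$, each $h_i$ differs from $f^*$ on mass at most $\delta/s=v/48$. So any two of them differ on mass greater than $v/2$ inside $W$. Consequently, no classifier has excess risk at most $sv/4=12\delta$ under two different $P_i$. The divergences between the $n$-samples are at most $12ns^2v\le(\ln m)/16$. Every informed rule therefore has expected excess risk at least $3\delta$ under some $P_i$, and its remainder is at least $\delta$.

If $v<96\delta$, take $P_i=(\mu,h_i,1/2)$. Now $\mathcal E_{P_i}(h_i)=0$, and the divergences are at most $3nv\le(\ln m)/16$. No classifier has excess risk at most $v/4$ under two different $P_i$. The remainder is thus at least $v/16\ge\delta/16$. Taking the supremum over $\delta$ finishes the proof. ∎

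*Proof of the upper bound.* Put $\delta=2\max(\delta_n,\varepsilon_n)$. We may assume $\delta<1$. For all $v\ge\delta$ we have $\Gamma(v)\le n$.

The ball in $H$ of radius $2v$ about any classifier $g$ is $H_{P'}(v)$ for $P'=(\mu,g,1/2)$. So (12) gives
$$\ln M(F,v)\le nv+\ln M(F,2v)\qquad(F\subset H,\ v\ge\delta). \tag{13}$$
In particular, $H$ has a finite maximal $\delta$-separated subset $G$. Let $\hat g$ minimize the empirical risk over $G$ on $n'=\lceil Cn\log^3n\rceil$ examples.

Fix $P$. For each $D=2^i\delta\le2$ with $i\ge0$, let $G_D=G\cap H_P(D)$. This set has diameter at most $2U(D)\le2nD^2$. For $u\ge D$ we have $\ln M(G_D,u)\le nD^2/u$. Together with (13), this gives $\ln|G_D|\le2nD$ when $G_D$ is nonempty.

Choose maximal $u$-separated subsets of $G_D$ for $u=D,2D,4D,\dots$, stopping at the first $u\ge2U(D)$, where the subset is a single point. Link each point of $G_D$ to a nearest point of the first subset, and each point of each subset to a nearest point of the next.

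There are at most $CL$ layers of links. In each layer, for some $u$ with $D\le u\le2nD^2$, there are at most $e^{2nD^2/u}$ links, each of length at most $2u$. Apply (1) with $x=2nD^2/u+3L\le8LnD^2/u$. Except with probability $CL^2n^{-3}$, for every $D$ the oscillation of $\hat R-R$ on $G_D$ is at most
$$CLD\sqrt{Ln/n'}\le D/4 .$$

Given $h\in H$, pick $g^\circ\in G$ within distance $\delta$ of $h$. If $\mathcal E_P(\hat g)\ge\max\{\delta,\mathcal E_P(g^\circ)\}$, then $\hat g$ and $g^\circ$ lie in some $G_D$ with $D\le2\mathcal E_P(\hat g)$. Thus $\mathcal E_P(\hat g)\le\mathcal E_P(g^\circ)+\mathcal E_P(\hat g)/2$. In all cases $\mathcal E_P(\hat g)\le2\mathcal E_P(h)+2\delta$. The failure event contributes at most $C/n$ to the expectation. ∎

### 5.3 Entropy Exponents

In the rest of the paper, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $\kappa$, $\theta>0$, $\rho$ and the constants in entropy bounds.

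Suppose $\ln M(H,u)\lesssim u^{-\rho}$. Only scales $\delta\le u\le2U(\delta)$ contribute to $\Gamma(\delta)$, and each contributes at most a constant times $u^{1-\rho}/\delta^2$. For $\rho<1$ the largest scale dominates, and $\delta_n\lesssim n^{-\kappa/(2\kappa+\rho-1)}$. For $\rho>1$ the smallest scale dominates, and $\delta_n\lesssim n^{-1/(1+\rho)}$. These are the two regimes noted in [1].

Even in the first regime, a class can be much easier than its entropy suggests. This happens when its members cannot concentrate their disagreements in one small noisy region.

**Proposition 1.** *Let $0<\rho<1$, $\kappa>1$ and $0<\theta\le2^{-\kappa}$. There are $\mu$ and $H$ with $\ln M(H,u)\asymp u^{-\rho}$ as $u\to0$ and*
$$\delta_n\lesssim\max\{n^{-1/(1+\rho)},\ (\log n/n)^{\kappa/(2\kappa-1)}\}.$$
*Both terms are polynomially smaller than $n^{-\kappa/(2\kappa+\rho-1)}$.*

*Proof.* Take mutually independent events, with $\lceil\exp(2^{k\rho})\rceil$ of them having probability $2^{-k}$ for each integer $k$ such that $2^{-k}\le\theta/8$. For each event $S$, let $h_S$ be $+1$ on $S$ and $-1$ elsewhere. Let $H$ consist of these classifiers. Those with a common $k$ are $2^{-k}$-separated, and all those with $\mu(S)\le u/2$ lie within $u$ of each other. This gives the stated entropy.

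Let $\delta\le\theta/8$, write $\varphi=tf^*$, and suppose $h_S\in H_P(\delta)$. Then $\int_{\{f^*=1\}}t\,d\mu\le\mu(S)+\delta\le\theta/4$. Since $\int t\,d\mu\ge\theta$, we get $\int\varphi\,d\mu\le-\theta/2$. Comparing $h_S$ with the constant classifier $-1$ gives $\int_S\varphi\,d\mu\ge-\delta$. If $\mu(S)\ge4\delta/\theta$, it follows that
$$\operatorname{Cov}(\mathbb I_S,\varphi)\ge\theta\mu(S)/4 .$$

The centered indicators are orthogonal, so Bessel's inequality allows at most $4/(\theta\delta)$ such events. Thus $M(H_P(\delta),u)\le1+4/(\theta\delta)$ for $u\ge8\delta/\theta$. Using the entropy of $H$ for smaller $u$, we find
$$\Gamma(\delta)\lesssim\delta^{-1-\rho}+\delta^{1/\kappa-2}\ln(1/\delta).$$
For $\delta>\theta/8$, $\Gamma(\delta)$ is bounded. The claim follows. ∎

### 5.4 When the Bayes Classifier Lies in the Model

The proof of Lemma 3 runs $\mathcal A$ on distributions whose Bayes classifiers are only close to $h$. This tolerance cannot be dropped.

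**Theorem 5.** *Let $\kappa>1$, $0<\theta\le2^{-\kappa}$ and $\beta=\kappa/(2\kappa-1)$. For all large $n$ and every $n'\ge n$, there are $\mu$ and $H$ with the following properties. Over the distributions $(\mu,f^*,t)$ that satisfy* T($\kappa,\theta$) *and have $f^*\in H$:*

*(a) some erasure rule on $n$ points has worst-case expected excess risk $\lesssim(\log n/n)^\beta$;*

*(b) every noisy rule on $n'$ examples has worst-case expected excess risk $\gtrsim(n^{1-\beta}/n')^\beta$.*

A conversion valid for all such classes would thus need $n'\gtrsim n^{2-\beta}/\log n$, where $2-\beta>1$.

*Proof.* Put
$$\lambda=n^{-\beta},\qquad \tau=64^{1-\kappa}\theta,\qquad m=\lfloor\tau^2n\lambda/128\rfloor,\qquad p=(m/n')^{1/(2\kappa-1)}.$$
For large $n$ we have $p\le1/2$ and $\lambda\le1/32$.

The feature space has two parts. The first, $W$, consists of $m$ atoms of mass $p/m$. The second is $\mathcal X'=\Omega\times[0,1]$ with measure $(1-p)\nu$, where $\nu$ is a product probability measure with uniform second factor. For $\sigma\in\{\pm1\}^m$, let $S_\sigma\subset\mathcal X'$ be independent events of $\nu$-measure $\lambda$ that depend only on the first coordinate.

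A member of $H$ is specified by $\sigma$ and a set $Q\subset S_\sigma$ with $\nu(Q)=\lambda/8$. It equals $\sigma$ on $W$, $+1$ on $Q$, and $-1$ on $\mathcal X'\setminus Q$.

**(a)** The rule knows $A=\{t<\tau\}\cap\mathcal X'$. The noise condition gives $\mu(A)\le1/64$, so $\nu(A)\le1/32$. Let
$$\mathcal L=\{\sigma':\nu(A\cap S_{\sigma'})\ge\lambda/16\}.$$
For $\sigma'\in\mathcal L$, the indicators of $A$ and $S_{\sigma'}$ have covariance at least $\lambda/32$ under $\nu$. By Bessel's inequality, $|\mathcal L|\le1024/\lambda$.

Call $\sigma'$ *consistent* if it agrees with the revealed labels on $W$ and $S_{\sigma'}$ contains every revealed positive point of $\mathcal X'$. The true $\sigma$ is consistent. The rule picks a consistent $\sigma'$, from $\mathcal L$ if possible, and predicts $\sigma'$ on $W$ and $-1$ on $\mathcal X'$. The second part contributes at most $\lambda/8$ to the excess risk.

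Suppose $\sigma\notin\mathcal L$. For every $\sigma'\ne\sigma$,
$$\nu\big(Q\setminus(A\cup S_{\sigma'})\big)\ge\lambda/8-\lambda/16-\lambda^2\ge\lambda/32 .$$
So $\sigma'$ is consistent with probability at most $e^{-\tau^2n\lambda/64}\le e^{-2m}$. The rule finds $\sigma$ except with probability $e^{-m}\le1/n$.

Suppose instead that $\sigma\in\mathcal L$. Then the chosen $\sigma'$ lies in $\mathcal L$. Let $E\subset W$ be the set where it differs from $\sigma$. By a union bound over $\mathcal L$, except with probability $1/n$,
$$\int_Et^2\,d\mu\le\ln(n|\mathcal L|)/n .$$
For $z=\int_Et\,d\mu$, the Cauchy–Schwarz inequality and the noise condition give $z^2\le(z/\theta)^{1/\kappa}\int_Et^2\,d\mu$. Hence $z\lesssim(\log n/n)^\beta$.

**(b)** Let $t$ equal $s=p^{\kappa-1}/2$ on $W$, $1$ on $S_\sigma$, and $3/4$ elsewhere. If a set has mass $u_1$ in $W$ and $u_2$ outside, then
$$\theta(u_1+u_2)^\kappa\le\tfrac12(u_1^\kappa+u_2^\kappa)\le su_1+\tfrac34u_2 .$$
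So the noise condition holds.

Choose $\sigma$ uniformly at random. Divide $[0,1]$ into $T$ equal intervals, and independently select one of the eight equal parts of each. Let $Q$ consist of the points of $S_\sigma$ whose second coordinate falls in a selected part.

Except with probability $n'^2/T$, no two sample points of $\mathcal X'$ share an interval. In that case, after averaging over $Q$, their labels are independent with mean $-3/4$, both on and off $S_\sigma$. Up to total variation $n'^2/T$, we may therefore assume that the examples in $\mathcal X'$ carry no information about $\sigma$.

In this experiment, changing one coordinate of $\sigma$ gives divergence at most $3n's^2p/m=3/4$. By Pinsker's inequality, each coordinate is misclassified with probability at least $(1-\sqrt{3/8})/2>1/6$. For large $T$, the expected excess risk is thus at least $sp/6=(m/n')^\beta/12$. ∎

## 6 Conclusion

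For oracle inequalities under Tsybakov's condition, with constant at least 2, label noise acts as a shortage of exact labels. This holds for every model, up to constants, logarithmic factors in the sample size and a parametric term. Within these limits, nothing is gained by knowing where the noise is. For a known feature distribution, the optimal remainder is given by the entropy of the nearly optimal classifiers under the least favorable noise.

We have not optimized the power of $\log n$. It remains open to characterize the minimax rate of exactly specified models when $\kappa>1$, and to identify the erasure rules for which the tree of Section 2 can be searched efficiently.

## References

[1] C. Scott and R. Nowak, "On the adaptive properties of decision trees," *Advances in Neural Information Processing Systems 17*, 2004.

[2] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, 1999.

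[3] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *Ann. Statist.*, vol. 32, 2004.

[4] P. Massart and É. Nédélec, "Risk bounds for statistical learning," *Ann. Statist.*, vol. 34, 2006.

[5] V. Koltchinskii, "Local Rademacher complexities and oracle inequalities in risk minimization," *Ann. Statist.*, vol. 34, 2006.

[6] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: Beyond local Rademacher complexities," *Theoret. Comput. Sci.*, vol. 742, 2018.

[7] S. Hanneke, H. Wang, and M. Xu, "Optimal learning under Tsybakov noise," arXiv:2608.08416, 2026.

[8] G. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoret. Comput. Sci.*, vol. 86, 1991.

[9] R. Dudley, S. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[10] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," *TheoretiCS*, 2024.

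[11] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *Conference on Learning Theory*, 2009.

[12] N. Littlestone and M. Warmuth, "The weighted majority algorithm," *Inform. and Comput.*, vol. 108, 1994.

[13] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[14] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[15] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
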